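# MEDAL: Model-Free Dose Allocation and the Exact Price of Safety in Leveling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *leveling* problem, a learner chooses doses that should hold a physiological variable near a target and must never push it out of a safe range. Published guarantees rest on a kernel or linear model of the dose response. We show that a response model is not needed, and we determine what safety costs without one. We assume that the correct dose is given by an unknown rule in a class $\Pi$. In every round, an adaptive adversary chooses the context and a new response curve, subject to a single-crossing condition. We propose MEDAL, a deterministic algorithm all of whose doses are safe with probability $1-\delta$. Without the constraint, the minimax regret over $N$ rounds is governed by the sequential fat-shattering dimension of $\Pi$. The constraint adds a term governed by an integer $E$, the *ladder dimension* of $\Pi$. When $\delta\to0$ and this term dominates, the minimax regret at noise level $\sigma$ is
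$$(1+o(1))\,\sigma\sqrt{2NE\log(1/\delta)}.$$
This holds for every finite class, and for every infinite class outside a countable set of slope bounds. Tolerating $o(\sqrt N)$ unsafe doses does not lower the price. Safety is free up to constants for Hölder rules, while for linear dose calculators its price can be exponential in the number of features.

## 1 Introduction

Many therapies are judged by how closely they hold a measurement to a prescribed level. Insulin, for instance, is dosed to bring blood glucose to a target, and errors in either direction are dangerous. Demirel, Celik and Tekin [1] named this task *leveling* and posed it as a contextual bandit with a two-sided constraint in every round. Their algorithm, ESCADA, learns the response as a smooth function of context and dose.

Clinical knowledge often has a different form. A bolus calculator is a formula for the right dose, with a few patient-specific parameters. The response to a wrong dose is much harder to model and may change from day to day. We ask whether a family of dosing formulas is enough for safe learning, and what the safety requirement then costs.

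**Related work and background.** ESCADA builds on safe Gaussian process optimization [2] and assumes that the response lies in a reproducing kernel Hilbert space. Its regret bound under the safety constraint covers a single context. Its authors expected mixed contexts to require conditions on how the contexts arrive. Leveling with a linear response model is treated in [3] with safety and in [4] without it. Monotonicity is used for safe optimization in [5], again within a kernel model. Model-free dose finding goes back to Robbins and Monro [6] and has bandit treatments [7, 8], all without contexts. Chen [8] asks how dose escalation should work when contexts are present.

Our acquisition step descends from probabilistic bisection [9] and its extension to hypothesis classes [10]. The closest work is on contextual search [11, 12, 13], and [12] also queries medians of a reweighted distribution. That literature has no safety constraint, and it limits the noise through a fixed law, a margin or a corruption budget. Here a wrong dose produces a signal whose strength is unknown, arbitrarily small and different in every round.

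Our safety mechanism combines plug-in likelihood ratio tests [14] with defensive forecasting [15]. The ladder dimension is a one-sided relative of the eluder dimension [16]. For binary classes, similar chains govern closure algorithms [17]. For linear classes, ladders are the convexly separated sequences of [18]. The sequential covers, and the block construction in the unconstrained lower bound, follow [19, 20].

Our contributions are as follows. We formulate leveling without a response model in §2 and present MEDAL in §3. In §4 we prove its safety and regret guarantees for arbitrary contexts, together with lower bounds for every class of rules. The main result, Theorem 5, identifies the price of safety including its leading constant. In §5 we evaluate this price for linear and Hölder rules.

## 2 Problem statement

Let $\mathcal Z$ be any set of contexts, $[0,1]$ the set of doses, and $\Pi$ a known nonempty class of *rules* $\pi:\mathcal Z\to[0,1]$. A target $T$ and thresholds $T_{\min}<T<T_{\max}$ are given. The environment fixes an unknown $\pi^*\in\Pi$.

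In round $n\in[N]$ the environment chooses a context $z_n$, a seed dose $s_n$ and a response $f_n:[0,1]\to\mathbb R$. These may depend arbitrarily on the earlier rounds. The learner sees $(z_n,s_n)$, gives a dose $d_n$ and observes $y_n=f_n(d_n)+\nu_n$, where $\nu_n\sim\mathcal N(0,\sigma^2)$ is fresh noise. A dose $d$ is *safe* in round $n$ if $T_{\min}\le f_n(d)\le T_{\max}$. As in [1], the objective is to
$$\text{minimize }\ R_N=\sum_{n=1}^N|f_n(d_n)-T|\qquad\text{subject to every }d_n\text{ being safe.}$$

We choose units so that $|f_n-T|\le1$ and $0<\sigma\le1$. The margins $\alpha_+=T_{\max}-T$ and $\alpha_-=T-T_{\min}$ lie in $(0,1)$.

**Regularity assumptions.** Write $d_n^*=\pi^*(z_n)$. For a known $L>0$, we assume the following in every round.

- **(A1)** $f_n(d_n^*)=T$, and $0\le\dfrac{f_n(d)-T}{d-d_n^*}\le L$ for all $d\ne d_n^*$.
- **(A2)** Every dose in the closed interval between $s_n$ and $d_n^*$ is safe.

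Both hold if $f_n$ is nondecreasing and $L$-Lipschitz, $f_n(d_n^*)=T$, and the seed is safe. Our lower bounds use only such responses. For a drug that lowers the variable, one negates the outcome.

Put $\rho_\pm=\alpha_\pm/L$, $\alpha=\min\{\alpha_+,\alpha_-\}$ and $\rho=\alpha/L$. By (A1), all doses in $[d_n^*-\rho_-,d_n^*+\rho_+]$ are safe.

A possibly randomized algorithm is *$\delta$-safe* if, in every environment, all its $N$ doses are safe with probability at least $1-\delta$. The minimax regret is
$$R^*(N,\delta)=\inf_{\delta\text{-safe algorithms}}\ \sup_{\text{environments}}\mathbb E R_N .$$
Thus $R^*(N,1)$ is the minimax regret without the constraint.

**Comparison with the kernel model.** Condition (A2) is the counterpart of the safe path condition in [1]. The sign condition in (A1) is not assumed in [1], so neither model contains the other. In return for it, we assume nothing about how the response depends on the context or on time.

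**Covers.** An *expert* $h$ maps finite context sequences to doses, and we write $h_n=h(z_1,\dots,z_n)$. A finite set of experts is a *$\gamma$-cover* if, for every $\pi\in\Pi$ and every $z_1,\dots,z_N$, one of its members satisfies $|h_n-\pi(z_n)|\le\gamma$ for all $n$. Any $\gamma$-net of $\Pi$ in the supremum norm is a $\gamma$-cover. Let $H(\gamma)$ be the logarithm of the smallest size of a $\gamma$-cover, and put
$$U_N=\inf_{\gamma\ge0}\big\{LN\gamma+\sqrt{NH(\gamma)}\big\}.$$
For a finite class, $U_N\le\sqrt{N\log|\Pi|}$.

## 3 MEDAL algorithm

MEDAL (MEDian-based dose ALlocation) has an acquisition step and a safety mechanism. The first uses a smallest $\gamma$-cover $\mathcal G$. The second uses a smallest $\zeta$-cover $\mathcal H$, where $0\le\zeta<\rho/4$. Fix $\delta\in(0,1)$ and $\kappa\in(0,1/20]$, and put
$$M=|\mathcal H|,\qquad \eta=\tfrac43\sqrt{H(\gamma)/N},\qquad \lambda=1/(4\sqrt N).$$

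**Algorithm 1 (MEDAL).** Start with $w(g)=1$ for $g\in\mathcal G$, with $\Lambda(h)=0$ and $v(h)=1/M$ for $h\in\mathcal H$, and with one extra weight $v(\circ)=1$. In round $n$:

1. Let $V_n$ consist of the $h\in\mathcal H$ with $\Lambda(h)<\sigma^2\log(M/\delta)$ for which some $\pi\in\Pi$ satisfies $|h_i-\pi(z_i)|\le\zeta$ for all $i\le n$.
2. With $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, set
$$l_n=\min\Big\{s_n,\ \max_{h\in V_n}h_n-\rho_-+\zeta\Big\},\qquad u_n=\max\Big\{s_n,\ \min_{h\in V_n}h_n+\rho_+-\zeta\Big\}.$$
3. Let $P_n\propto w$ be a distribution on $\mathcal G$, and let $\mu_n$ be the smallest median of $g_n$ under $P_n$. Give the dose $d_n\in[l_n,u_n]$ nearest to $\mu_n$, and observe $y_n$.
4. Put $\chi_n(g)=1$ if $g_n<d_n$ and $\chi_n(g)=0$ if $g_n>d_n$. Give the experts with $g_n=d_n$ the common value in $[0,1]$ that brings $t_n=\sum_gP_n(g)\chi_n(g)$ closest to $1/2$. Update
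$$w(g)\leftarrow w(g)\exp\big(\eta(\chi_n(g)-t_n)(y_n-T)\big).$$
5. Put $b_n=\operatorname{sign}(\mu_n-d_n)$. If $b_n\ne0$, call the round *blocked*, set
$$X_n=b_n(T-y_n),\qquad A_n=\{h\in\mathcal H:b_n(d_n-h_n)\ge\zeta\},\qquad \hat x_n=\min\Big\{1,\frac{\lambda v(\circ)}{\kappa\sum_{h\in A_n}v(h)}\Big\},$$
and update
$$\begin{aligned}
\Lambda(h)&\leftarrow\Lambda(h)+\hat x_nX_n-\hat x_n^2/2&&(h\in A_n),\\
v(h)&\leftarrow v(h)\exp\big(-\kappa\hat x_n(X_n-\hat x_n)-5\kappa^2\hat x_n^2\big)&&(h\in A_n),\\
v(\circ)&\leftarrow v(\circ)\exp\big(\lambda(X_n-\hat x_n)-5\lambda^2\big).
\end{aligned}$$

The dose lies between $s_n$ and $\mu_n$, so it belongs to $[0,1]$. The algorithm is deterministic, and hence *consistent* in the sense of [1].

**Acquisition strategy.** If the outcome is too high, the correct rule lies below the dose, and step 4 moves weight in that direction. The expected movement is proportional to the regret of the round. A flat response teaches little but also costs little, so no lower bound on the slope is needed.

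**Safety awareness.** In a blocked round, the dose stops short of the median, and $X_n$ measures the resulting shortfall in the outcome. The experts in $A_n$ claim that the dose has already gone far enough, so that the mean of $X_n$ is at most zero. The statistic $\Lambda(h)$ accumulates evidence against this claim, using $\hat x_n$ as the alternative mean.

The difficulty is to choose $\hat x_n$ when the adversary decides which rounds carry a signal. We balance $v(\circ)$, which grows if the forecasts are too low overall, against the weights $v(h)$, which grow if they are too high on the rounds that test $h$. As a result, the forecasts account for the total shortfall, and every tested expert accumulates evidence at a rate of about $\hat x_n^2/2$.

## 4 Theoretical analyses

All proofs are in the appendix. We begin with two standard results.

**Lemma 1 (Ville's inequality [21]).** *If $(Y_n)$ is a nonnegative supermartingale with $Y_1=1$, then $\mathbb P(\log\max_nY_n\ge t)\le e^{-t}$ for $t\ge0$. In particular, $\mathbb E\log\max_nY_n\le1$.*

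Consider a complete binary tree of depth $k$ whose internal nodes carry a context and a threshold. It is *$\gamma$-shattered* if, for each path $b\in\{\pm1\}^k$ with nodes $(\bar z_i,c_i)$, some rule satisfies $b_i(\pi(\bar z_i)-c_i)\ge\gamma/2$ for all $i$. The sequential fat-shattering dimension $D(\gamma)$ is the supremum of the depths of such trees.

**Lemma 2 (after [19, 20]).** *For $\gamma>0$, $H(\gamma)\le D(\gamma)\log(1+N\lceil1/\gamma\rceil)$.*

The first theorem is the safety guarantee.

**Theorem 1.** *MEDAL is $\delta$-safe.*

The second concerns the acquisition step alone, that is, the algorithm with $d_n=\mu_n$.

**Theorem 2.** *Without the safety mechanism, $\mathbb ER_N\le2LN\gamma+6\sqrt{NH(\gamma)}$, so $R^*(N,1)\le6U_N$. Conversely, for every $\gamma>0$ and every integer $1\le k\le\min\{N,D(\gamma)\}$,*
$$R^*(N,1)\ge\tfrac1{16}\min\{\alpha N,\ LN\gamma,\ \sigma\sqrt{Nk}\}.$$
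*For fixed $\Pi,\alpha,L,\sigma$, the best choices in these two bounds agree within a factor $O(\sqrt{\log N})$.*

To describe the effect of the constraint, we introduce *ladders*.

**Definition 1 (Ladder).** Let $\xi\in\mathbb R$. A $\xi$-ladder of length $k$ consists of contexts $\bar z_1,\dots,\bar z_k$, signs $b_1,\dots,b_k$ and rules $\pi_1,\dots,\pi_{k+1}\in\Pi$ such that
$$b_i\big(\pi_j(\bar z_i)-\pi_i(\bar z_i)\big)>\rho_{b_i}+\xi\qquad\text{for all }1\le i<j\le k+1.$$
Let $E(\xi)$ be the supremum of the lengths of $\xi$-ladders. The *ladder dimension* is $E=E(0)=\sup_{\xi>0}E(\xi)$. We also put $\bar E=\inf_{\xi<0}E(\xi)\ge E$.

At the context $\bar z_i$, all later rules ask for doses on the same side of $\pi_i(\bar z_i)$, and these doses could be unsafe if $\pi_i$ were correct. A safe learner must refute $\pi_i$ before it follows them.

As a function of $L$, the dimension $E$ is nondecreasing, and $\bar E$ is at most its right limit. Hence $E=\bar E$ for all but countably many $L$.

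**Theorem 3.** *Put $E'=E(-4\zeta)$. In every environment, MEDAL satisfies*
$$\mathbb ER_N\le(1+10\kappa)\,\sigma\sqrt{2NE'\log\tfrac1\delta}+6\sqrt{\frac{N(E'+1)(1+H(\zeta))}{\kappa}}+4LN\gamma+12\sqrt{NH(\gamma)}.$$

The rule need not be exact. Suppose that (A1) and (A2) hold for target doses with $|d_n^*-\pi^*(z_n)|\le\zeta_0\le\zeta$, and take $\mathcal H$ to be a smallest $(\zeta-\zeta_0)$-cover. The same proofs then give Theorem 1, and they give Theorem 3 with $H(\zeta-\zeta_0)$ in place of $H(\zeta)$ and the extra term $4L\,\mathbb E\sum_n|d_n^*-\pi^*(z_n)|$.

The first term of Theorem 3 is necessary for every class.

**Theorem 4.** *For $\xi>0$, $\delta,\kappa\in(0,1)$ and every integer $1\le k\le\min\{N,E(\xi)\}$,*
$$R^*(N,\delta)\ge(1-\delta^{\kappa^2})\,k\lfloor N/k\rfloor\,\min\Big\{\alpha,\ L\xi,\ (1-\kappa)\sigma\sqrt{2k\log(1/\delta)/N}\Big\}.$$

Together, these bounds give our main result.

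**Theorem 5 (The price of safety).** *Let $\ell_N=\log(1/\delta_N)$ satisfy $\ell_N\to\infty$, $\ell_N=o(N)$ and $U_N=o(\sqrt{N\ell_N})$. Then*
$$\sqrt E\ \le\ \liminf_{N\to\infty}\frac{R^*(N,\delta_N)}{\sigma\sqrt{2N\ell_N}}\ \le\ \limsup_{N\to\infty}\frac{R^*(N,\delta_N)}{\sigma\sqrt{2N\ell_N}}\ \le\ \sqrt{\bar E}.$$
*If $\Pi$ is finite, the condition on $U_N$ is automatic and the limit equals $\sqrt E$ for every $L$.*

*The lower bound also holds for algorithms that are only required, with probability $1-\delta_N$, to give at most $J_N=o(\sqrt{N\ell_N})$ unsafe doses.*

The lower bound allows randomized algorithms and uses nonadaptive environments. So neither the learner's determinism nor the adversary's adaptivity affects the leading constant.

The bounds also decide which classes can be learned safely, apart from a boundary case.

**Corollary 1.** *Fix $\delta\in(0,1)$. If $D(\gamma)<\infty$ for all $\gamma>0$ and $E(\xi)<\infty$ for some $\xi<0$, then $R^*(N,\delta)=o(N)$. If $D(\gamma)=\infty$ for some $\gamma>0$, or $E(\xi)=\infty$ for some $\xi>0$, then $R^*(N,\delta)=\Omega(N)$.*

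For example, the rules $\pi_i(z)=\mathbf 1\{z=i\}$ on $\mathbb N$ have $D(\gamma)\le1$. If $\rho_-<1$, they also have $E(\xi)=\infty$ for small $\xi>0$. They can be learned, but not safely.

## 5 Examples

Let $B_p$ be the Euclidean unit ball in $\mathbb R^p$. *Linear calculators* are the rules $z\mapsto(1+\langle\theta,z\rangle)/2$ with $\theta,z\in B_p$. *Hölder rules* are the maps $\pi:[0,1]^p\to[0,1]$ for which $\pi-1/2$ has $\beta$-Hölder norm at most one.

**Theorem 6.** *(a) For linear calculators with $\rho_+=\rho_-=\rho<1/4$, as $N\to\infty$ we have $R^*(N,1)\le(5+o(1))\sqrt{pN\log N}$, whereas*
$$\sigma\sqrt2\,\Big(\frac1{9\rho}\Big)^{\frac{p+1}4}-o(1)\ \le\ \frac{R^*(N,1/N)}{\sqrt{N\log N}}\ \le\ \sigma\sqrt{2p}\,\Big(\frac2\rho\Big)^{\frac{p+1}4}+9\sqrt p+o(1).$$
*(b) For Hölder rules, both $R^*(N,1)$ and $R^*(N,1/N)$ are $\Theta\big(N^{(\beta+p)/(2\beta+p)}\big)$.*

For linear calculators with $\rho<1/9$, safety therefore turns a factor $\sqrt p$ into one that is exponential in $p$. In fixed dimension, the price scales as $\rho^{-(p+1)/4}$. For Hölder rules, the rate depends only on the smoothness of the correct dose, and the response itself may be discontinuous in the context.

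## 6 Concluding remarks

A class of dosing rules is enough for safe leveling under arbitrary contexts and changing responses. Its sequential fat-shattering dimension measures the cost of finding the right dose. Its ladder dimension measures the cost of establishing that this dose is safe to give.

The exact constant concerns the regime $\delta\to0$. At a fixed $\delta$, the safety terms in Theorems 3 and 4 differ by a factor of order $\sqrt{1+H(\zeta)}$, and we do not know whether this factor is necessary. MEDAL also enumerates its covers, so for linear calculators its running time is exponential in $p$. We have not evaluated it experimentally.

## Appendix A. Proofs

Let $\mathcal F_n$ contain everything up to and including the choice of $f_n$ and $d_n$, but not $\nu_n$. We write $w_n,v_n,\Lambda_n$ for the values at the start of round $n$. Put
$$\ell=\log(1/\delta),\qquad e_n=f_n(d_n)-T,\qquad x_n=-b_ne_n,$$
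so that $X_n=x_n-b_n\nu_n$. In unblocked rounds, put $A_n=\emptyset$ and $X_n=\hat x_n=0$. The quantities $e_n,b_n,\chi_n,t_n,A_n,\hat x_n$ are $\mathcal F_n$-measurable.

Let $g^*\in\mathcal G$ and $h^*\in\mathcal H$ follow $\pi^*$ on the realized contexts within $\gamma$ and $\zeta$, respectively. These experts may depend on the whole run, so every probabilistic estimate below is made for all experts at once.

### A.1 Proof of Theorem 1

The process
$$Y_n=\frac1M\sum_{h\in\mathcal H}\exp\Big(\sigma^{-2}\sum_{i<n:\,h\in A_i}\big(-b_i\nu_i\hat x_i-\hat x_i^2/2\big)\Big)$$
is a nonnegative martingale with $Y_1=1$. Let $\Gamma'=\log\max_{n\le N+1}Y_n$.

If $h^*\in A_i$, then $b_i(d_i-d_i^*)\ge0$, and (A1) gives $x_i\le0$. Since $\hat x_i\ge0$, it follows that
$$\Lambda_n(h^*)\le\sigma^2(\Gamma'+\log M)\qquad\text{for all }n\le N+1.\tag{1}$$
By Lemma 1, $\Gamma'<\ell$ with probability at least $1-\delta$. On this event $h^*\in V_n$ for all $n$, and so
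$$\min\{s_n,d_n^*-\rho_-\}\le l_n\le d_n\le u_n\le\max\{s_n,d_n^*+\rho_+\}.$$
Thus $d_n$ lies between $s_n$ and $d_n^*$, or in $[d_n^*-\rho_-,d_n^*+\rho_+]$. In both cases it is safe. ∎

### A.2 Proof of Theorem 2

We first prove Lemma 2 for completeness.

*Proof of Lemma 2.* Assume $D(\gamma)<\infty$. Let $I_j=[(j-1)\gamma,j\gamma]$ for $1\le j\le\lceil1/\gamma\rceil$. Given a nonempty $V\subseteq\Pi$ and a context $z$, put $V^j=\{\pi\in V:\pi(z)\in I_j\}$. Call $j$ *full* if $V^j$ is nonempty and has the same dimension as $V$. Two nonadjacent indices cannot both be full, because their trees could be joined under a new root. So there is a default dose within $\gamma$ of every point of every full interval.

Each expert keeps a set $V$, initially $\Pi$, and outputs the default dose except in at most $D(\gamma)$ prescribed rounds. In each of these it has a prescribed index $j$, outputs $(j-1)\gamma$ and replaces $V$ by $V^j$. If $V$ becomes empty, it outputs $0$ from then on. There are at most $(1+N\lceil1/\gamma\rceil)^{D(\gamma)}$ experts.

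To follow $\pi$, prescribe each round in which the default misses $\pi(z_n)$ by more than $\gamma$, with an index $j$ such that $\pi(z_n)\in I_j$. This keeps $\pi$ in $V$ and lowers the dimension of $V$, so it happens at most $D(\gamma)$ times. ∎

The next lemma holds with or without the safety mechanism. Write $e^\pm=\max\{\pm e,0\}$.

**Lemma 3.** *Let $G_n=(1-t_n)e_n^++t_ne_n^-$. Then $\mathbb E\sum_nG_n\le LN\gamma+3\sqrt{NH(\gamma)}$.*

*Proof.* Put $\phi_n(g)=\chi_n(g)-t_n$. For every $g$,
$$G_n-\phi_n(g)e_n=(1-\chi_n(g))e_n^++\chi_n(g)e_n^-\le L|g_n-d_n^*|.\tag{2}$$
Indeed, if $e_n>0$ and $\chi_n(g)<1$, then $d_n^*<d_n\le g_n$, so $e_n\le L(g_n-d_n^*)$ by (A1). The case $e_n<0$ is symmetric. If $|\mathcal G|=1$, then $\phi_n=0$ and (2) proves the lemma. Assume now that $|\mathcal G|>1$.

Under $P_n$, the variable $\phi_n$ has mean zero and lies in an interval of length one. Let $W_n=\sum_gw_n(g)$. Hoeffding's lemma and $|e_n|,\sigma\le1$ give
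$$\mathbb E[W_{n+1}/W_n\mid\mathcal F_n]\le e^{\eta^2/2}\sum_gP_n(g)e^{\eta e_n\phi_n(g)}\le e^{5\eta^2/8}.$$
By Jensen's inequality, $\mathbb E\log W_{N+1}\le H(\gamma)+5N\eta^2/8$.

Similarly, $S=\sum_g\exp(-\eta\sum_n\phi_n(g)\nu_n)$ satisfies $\mathbb E\log S\le H(\gamma)+N\eta^2/2$. On every run,
$$\eta\sum_n\phi_n(g^*)e_n\le\log W_{N+1}+\log S.$$
Hence $\mathbb E\sum_n\phi_n(g^*)e_n\le2H(\gamma)/\eta+9N\eta/8=3\sqrt{NH(\gamma)}$. Now sum (2) with $g=g^*$. ∎

*Upper bound.* If $d_n=\mu_n$, then $t_n=1/2$ and $|e_n|=2G_n$. Apply Lemma 3.

*Lower bound.* Put $m=\lfloor N/k\rfloor$ and $\epsilon=\frac12\min\{\alpha,L\gamma,\sigma\sqrt{k/N}\}$. Draw a uniform path $b$ in a $\gamma$-shattered tree of depth $k$, and let $\pi^*$ realize it. In the $i$th block of $m$ rounds, use the context $\bar z_i$, the seed $c_i$ and the response
$$f(d)=T-b_i\min\big\{\epsilon,\ L(\gamma/2-b_i(d-c_i))^+\big\}.$$
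Use $f\equiv T$ in any remaining rounds. All doses are safe, and (A1) holds. A dose with $b_i(d-c_i)\le0$ costs $\epsilon$.

Condition on $b_1,\dots,b_{i-1}$. The two laws of the observations through block $i$, for $b_i=\pm1$, have relative entropy at most $2m\epsilon^2/\sigma^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So each round of the block costs $\epsilon$ with probability at least $1/4$. Since $km\ge N/2$, the expected regret is at least $N\epsilon/8$.

*Comparison.* If $|\Pi|=1$, the regret is zero. Otherwise let $\gamma_*=\inf\{\gamma>0:D(\gamma)\le N\gamma^2\}$, which lies in $[N^{-1/2},1]$ for large $N$. Lemma 2 at scale $2\gamma_*$ gives $U_N=O(N\gamma_*\sqrt{\log N})$. The lower bound at scale $\gamma_*/2$ is $\Omega(N\gamma_*)$. ∎

### A.3 Auxiliary results

The first result says that the forecasts account for the shortfall, and that they turn into evidence. Let $Q_n(h)=\sum_{i<n:\,h\in A_i}\hat x_i^2$.

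**Lemma 4.** *We have*
$$\mathbb E\sum_nx_n\le\mathbb E\sum_n\hat x_n+10\sqrt N.\tag{3}$$
*Moreover, there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le2$ such that, for all $h\in\mathcal H$ and $n\le N+1$,*
$$(1-10\kappa)Q_n(h)\le2\Lambda_n(h)+2(\Gamma+\log M)/\kappa.\tag{4}$$

*Proof.* Consider a blocked round, and put $\Delta=x_n-\hat x_n\in[-2,1]$. Recall that $e^{u-u^2}\le1+u$ for $u\ge-1/2$. For any $\mathcal F_n$-measurable $a$ with $|a|\le1/4$,
$$\mathbb E\big[e^{a(X_n-\hat x_n)-5a^2}\mid\mathcal F_n\big]\le e^{a\Delta-9a^2/2}\le e^{a\Delta-a^2\Delta^2}\le1+a\Delta.$$
Let $\Psi_n=v_n(\circ)+\sum_hv_n(h)$. Taking $a=\lambda$ and $a=-\kappa\hat x_n$ gives
$$\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\le\Psi_n+\Delta\Big(\lambda v_n(\circ)-\kappa\hat x_n\sum_{h\in A_n}v_n(h)\Big).$$
If $\hat x_n<1$, the bracket is zero. If $\hat x_n=1$, the bracket is nonnegative and $\Delta\le0$. Unblocked rounds leave $\Psi$ unchanged. So $\Psi$ is a supermartingale with $\Psi_1=2$. By Lemma 1, $\Gamma=\log\max_{n\le N+1}\Psi_n$ satisfies $\mathbb E\Gamma\le1+\log2\le2$.

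From $\log v_{N+1}(\circ)\le\Gamma$ we get $\sum_n(X_n-\hat x_n)\le\Gamma/\lambda+5\lambda N$. Taking expectations gives (3). The updates also give the identity
$$\log(Mv_n(h))=\kappa\big[(1/2-5\kappa)Q_n(h)-\Lambda_n(h)\big].$$
Its left side is at most $\Gamma+\log M$, which proves (4). ∎

The second result says that a few experts are responsible for all blocked rounds.

**Lemma 5.** *On every run there are $k\le E(-4\zeta)$ rounds $n_1<\dots<n_k$ and experts $h^i\in V_{n_i}$ with the following property. For each blocked round $n$, either $h^*\in A_n$, or $n\le n_i$ and $h^i\in A_n$ for some $i$.*

*Proof.* In a blocked round, $d_n=u_n$ if $b_n=1$ and $d_n=l_n$ if $b_n=-1$. By step 2, some $h\in V_n$ therefore satisfies
$$b_n(d_n-h_n)\ge\rho_{b_n}-\zeta.\tag{5}$$
Call it the *blocker* of the round. It belongs to $A_n$, since $\rho-\zeta\ge\zeta$.

Start with the set of blocked rounds $n$ for which $h^*\notin A_n$. Select the latest round in the set, take its blocker $h$, and delete all rounds $n$ with $h\in A_n$. Repeat until the set is empty. List the selected rounds as $n_1<\dots<n_k$, with blockers $h^1,\dots,h^k$. They have the stated property, and it remains to bound $k$.

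Put $h^{k+1}=h^*$. Fix $i<j\le k+1$ and write $n=n_i$. Round $n$ was not removed on account of $h^j$, so $h^j\notin A_n$. That is, $b_n(d_n-h^j_n)<\zeta$. Together with (5), this gives
$$b_n(h^j_n-h^i_n)>\rho_{b_n}-2\zeta.$$
By step 1, for each $j\le k$ some rule $\pi_j$ is within $\zeta$ of $h^j$ on rounds $1,\dots,n_j$. Put $\pi_{k+1}=\pi^*$. Then
$$b_{n_i}\big(\pi_j(z_{n_i})-\pi_i(z_{n_i})\big)>\rho_{b_{n_i}}-4\zeta\qquad\text{for all }i<j.$$
This is a $(-4\zeta)$-ladder of length $k$. ∎

### A.4 Proof of Theorem 3

Assume $E'<\infty$. We first claim that
$$|e_n|\le4G_n+x_n.\tag{6}$$
If $b_n=0$, then $|e_n|=2G_n$ and $x_n=0$. If $b_n=1$, then $d_n<\mu_n$, so $t_n\le P_n(g_n<\mu_n)\le1/2$. In this case $e_n\le0$ gives $x_n=|e_n|$, while $e_n>0$ gives $4G_n+x_n\ge2e_n-e_n$. The case $b_n=-1$ is symmetric.

Next, Lemma 5 and $\hat x_n\le1$ give
$$\sum_n\hat x_n^2\le Q_{N+1}(h^*)+\sum_{i=1}^k\big(Q_{n_i}(h^i)+1\big).$$
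We bound each term by (4), using $(1-10\kappa)^{-1}\le1+20\kappa\le2$. Put $Z=4\log M+4(\Gamma+\log M)/\kappa$. From (1) and from $h^i\in V_{n_i}$, respectively,
$$Q_{N+1}(h^*)\le4\Gamma'+Z,\qquad Q_{n_i}(h^i)\le2(1+20\kappa)\sigma^2\ell+Z.$$
We have $k\le E'$, $\mathbb E\Gamma'\le1$ and $4+\mathbb EZ\le9(1+\log M)/\kappa$. Therefore
$$\mathbb E\sum_n\hat x_n^2\le2(1+20\kappa)\sigma^2E'\ell+9(E'+1)(1+\log M)/\kappa.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_n\hat x_n\le(1+10\kappa)\sigma\sqrt{2NE'\ell}+3\sqrt{N(E'+1)(1+\log M)/\kappa}.$$
Sum (6) over $n$, and apply Lemma 3, (3) and the last bound. Since $10\sqrt N\le3\sqrt{N/\kappa}$, the theorem follows. ∎

### A.5 Proof of Theorem 4

Fix a $\xi$-ladder of length $k$. Let $\epsilon$ be the minimum in the statement, and let $m=\lfloor N/k\rfloor$. In the $i$th block of $m$ rounds, every environment below uses the context $\bar z_i$ and the seed $\pi_i(\bar z_i)$. Put $o_i(d)=b_i(d-\pi_i(\bar z_i))$, and call a dose *bold* if $o_i(d)>\rho_{b_i}$.

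We use three nondecreasing $L$-Lipschitz responses:
$$f_i^{\rm base}(d)=T-b_i\min\{\epsilon,L(\rho_{b_i}+\xi-o_i(d))^+\},\qquad f^{\rm flat}\equiv T,\qquad f_i^{\rm steep}(d)=T+b_i\min\{1,L\,o_i(d)^+\}.$$

- The base response satisfies (A1) and (A2) for every $\pi_j$ with $j>i$. Under it, every dose that is not bold costs $\epsilon$.
- The flat response satisfies (A1) and (A2) for every rule.
- The steep response satisfies (A1) and (A2) for $\pi_i$. Under it, every bold dose is unsafe.

Let $\mathbb P$ be the law of the run when the rule is $\pi_{k+1}$, all blocks use their base response, and any remaining rounds are flat. Let $\mathbb P_i$ be the law when the rule is $\pi_i$, the blocks before $i$ use their base response, and all later rounds are flat.

On the history through block $i$, the likelihood ratio is
$$\mathcal L=\frac{d\mathbb P}{d\mathbb P_i}=\exp\sum_n\Big(\frac{\Delta_n\nu_n}{\sigma^2}-\frac{\Delta_n^2}{2\sigma^2}\Big),$$
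where the sum is over block $i$, $\nu_n$ is the noise under $\mathbb P_i$, and $\Delta_n=f_i^{\rm base}(d_n)-T$. By the choice of $\epsilon$, we have $\sum_n\Delta_n^2/(2\sigma^2)\le(1-\kappa)^2\ell$.

For $a=1/(1-\kappa)$, the power $\mathcal L^a$ is a mean-one exponential martingale times $\exp\big(a(a-1)\sum_n\Delta_n^2/(2\sigma^2)\big)$. Hence $\mathbb E_i\mathcal L^a\le e^{\kappa\ell}$. By Hölder's inequality, every event $B$ in this history satisfies
$$\mathbb P(B)\le e^{\kappa(1-\kappa)\ell}\,\mathbb P_i(B)^\kappa.\tag{7}$$

Fix a round $n$ in block $i$. In the environment of $\mathbb P_i$, replace the response of round $n$ by the steep one. This gives a valid environment and does not change the law of $d_n$. A $\delta$-safe algorithm therefore has $\mathbb P_i(d_n\text{ is bold})\le\delta$. By (7), $\mathbb P(d_n\text{ is bold})\le\delta^{\kappa^2}$. So each of the $km$ rounds has expected regret at least $(1-\delta^{\kappa^2})\epsilon$ under $\mathbb P$. ∎

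### A.6 Proofs of Theorem 5 and Corollary 1

*Upper bound.* Assume $\bar E<\infty$. Choose $\gamma_N$ with $LN\gamma_N+\sqrt{NH(\gamma_N)}=o(\sqrt{N\ell_N})$. Then $\gamma_N\to0$ and $H(\gamma_N)=o(\ell_N)$. Since $E(\cdot)$ is monotone and integer valued, $E(-4\gamma_N)\le\bar E$ for large $N$.

Theorems 1 and 3 with $\zeta=\gamma=\gamma_N$ bound the limit superior by $(1+10\kappa)\sqrt{\bar E}$. Let $\kappa\to0$. For a finite class, take $\zeta=\gamma=0$, which gives $\sqrt E$.

*Lower bound.* We prove the version with $J=J_N$ unsafe doses, which includes $J=0$. Fix an integer $1\le k\le E$, a $\xi$-ladder of length $k$ with $\xi>0$, and $\kappa\in(0,1)$. Use the notation of A.5 with $\ell=\ell_N$. For large $N$ we have $\epsilon=(1-\kappa)\sigma\sqrt{2k\ell/N}$.

Let $B_i$ be the event that at least $\kappa m$ doses in block $i$ are bold. Put $q=8(\ell+J)/(\kappa m)$. The assumptions give $q\to0$ and $q^2N=o(\ell)$. Modify the environment of $\mathbb P_i$ by making each round of block $i$ steep with probability $q$, using independent coins. Call the resulting law $\mathbb Q_i$.

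The coin of a round is independent of its dose and of the past. So the coins of the first $\lceil\kappa m\rceil$ bold rounds, padded with fresh coins if there are fewer such rounds, are independent. By the guarantee of the algorithm and Chernoff's bound,
$$\mathbb Q_i(B_i)\le\delta_N+\Pr\big(\mathrm{Bin}(\lceil\kappa m\rceil,q)\le J\big)\le2\delta_N.$$

On the learner's history through block $i$,
$$\mathcal K=\frac{d\mathbb Q_i}{d\mathbb P_i}=\prod_n(1+qZ_n),\qquad Z_n=\exp\Big(\frac{a_n\nu_n}{\sigma^2}-\frac{a_n^2}{2\sigma^2}\Big)-1,$$
where the product is over block $i$ and $a_n=f_i^{\rm steep}(d_n)-T$. Under $\mathbb P_i$, the variable $Z_n\ge-1$ has conditional mean zero and conditional variance at most $e^{1/\sigma^2}$.

For fixed $r>0$, Taylor's theorem gives $(1+u)^{-r}\le1-ru+C_ru^2$ for $u\ge-1/2$. Hence $\mathbb E_i\mathcal K^{-r}\le e^{O(q^2N)}=e^{o(\ell)}$. By Hölder's inequality,
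$$\mathbb P_i(B_i)\le\mathbb Q_i(B_i)^{\frac r{r+1}}\big(\mathbb E_i\mathcal K^{-r}\big)^{\frac1{r+1}}\le\exp\Big(-\frac{r\ell}{r+1}+o(\ell)\Big).$$
Choose $r$ with $r/(r+1)>1-\kappa$. Then (7) gives $\mathbb P(B_i)\to0$ for each $i$. The expected regret under $\mathbb P$ is therefore at least
$$(1-o(1))(1-\kappa)km\epsilon=(1-o(1))(1-\kappa)^2\sigma\sqrt{2Nk\ell}.$$
Let $\kappa\to0$ and take the supremum over $k\le E$. ∎

*Proof of Corollary 1.* For the first claim, fix $\zeta\in(0,\rho/4)$ with $E(-4\zeta)<\infty$, and fix any $\gamma>0$. Lemma 2 and Theorems 1 and 3 give $R^*(N,\delta)\le4LN\gamma+O(\sqrt{N\log N})$. Since $\gamma$ is arbitrary, the claim follows. For the second claim, take $k=N$ in Theorem 2 or Theorem 4. ∎

### A.7 Proof of Theorem 6

*(a)* We first show, by standard packing and volume arguments, that for $0<r<1/4$,
$$(9r)^{-(p+1)/2}\le E(r-\rho)\le p\,(2/r)^{(p+1)/2}.\tag{8}$$
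An $(r-\rho)$-ladder of length $k$ exists exactly when there are $\theta_1,\dots,\theta_{k+1}\in B_p$ and unit vectors $u_i$ with
$$\langle\theta_i-\theta_j,u_i\rangle>2r\qquad(i<j).\tag{9}$$
In one direction take $u_i=-b_i\bar z_i/\|\bar z_i\|$. In the other take $\bar z_i=-u_i$ and $b_i=1$.

For the upper bound in (8), consider the caps
$$C_i=\{x\in\theta_i+B_p:\langle x-\theta_i,u_i\rangle\ge1-2r\}.$$
By (9), $C_i$ misses $\theta_j+B_p$ for all $j>i$. So the caps are disjoint subsets of $2B_p$. Each contains a cone of height $2r$ and base radius $\sqrt{2r}$. With $\omega_p$ the volume of $B_p$, this gives
$$k\,\omega_{p-1}(2r)^{(p+1)/2}/p\le2^p\omega_p\le2^{p+1}\omega_{p-1},$$
as required.

For the lower bound, lift a maximal $3\sqrt r$-separated subset of $B_{p-1}$ to the upper unit hemisphere. This gives at least $(9r)^{-(p-1)/2}$ unit vectors whose pairwise inner products are at most $1-9r/2$. Multiply each by every radius $1,1-3r,1-6r,\dots$ in $[1/2,1]$. There are at least $1/(6r)$ radii.

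List the resulting points by nonincreasing radius, append $0$, and let $u_i=\theta_i/\|\theta_i\|$. The left side of (9) is at least $9r/4$ if $\theta_j$ has the same radius as $\theta_i$. It is at least $3r$ if $\theta_j$ has a smaller positive radius, and at least $1/2$ if $\theta_j=0$. This proves (8).

A $2\gamma$-net of $B_p$ gives $H(\gamma)\le p\log(1+1/\gamma)$. With $\gamma=N^{-1/2}$, Theorem 2 gives the bound on $R^*(N,1)$. For fixed $\zeta>0$ and $\kappa$, the second term in Theorem 3 is $O(\sqrt N)$, and the last two terms are at most $(9+o(1))\sqrt{pN\log N}$. Apply (8) with $r=\rho-4\zeta$, and then let $\zeta,\kappa\to0$. This gives the upper bound on $R^*(N,1/N)$. The lower bound follows from Theorem 4 with $k=E$ and $\kappa\to0$, together with (8) at $r=\rho$.

*(b)* The Hölder class has metric entropy $O(\gamma^{-p/\beta})$ in the supremum norm [22], so $H(\gamma)=O(\gamma^{-p/\beta})$. The rules of a $(-\rho/2)$-ladder are pairwise more than $\rho/2$ apart in that norm, so $E(-\rho/2)<\infty$. Theorems 1 and 3, with $\zeta=\rho/8$ and $\gamma=N^{-\beta/(2\beta+p)}$, give the upper bound.

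For small $\gamma$, one can add to the constant rule $1/2$ a family of $\Omega(\gamma^{-p/\beta})$ disjoint smooth bumps of height $\gamma/2$, with arbitrary signs, without leaving the class. Hence $D(\gamma)=\Omega(\gamma^{-p/\beta})$. Theorem 2 at the same $\gamma$ gives the matching lower bound on $R^*(N,1)$, and $R^*(N,1)\le R^*(N,1/N)$. ∎
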